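# Cooperative distributed model predictive control without a common objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

In cooperative distributed model predictive control, every controller minimizes the same weighted sum of subsystem costs. We determine what happens when each controller chooses its own weights. We consider linear plants with quadratic costs, uncoupled convex input constraints, nominal state feedback, and $p$ warm-started Gauss–Jacobi iterations per sample. Stage $k$ of the prediction is weighted by $\sigma^{-2k}$, $0<\sigma\le1$, and modes of modulus at least $\sigma$ are zeroed at the end of the horizon.

We define an explicit disagreement index $g\ge 1$ that depends only on the weights, the step sizes, and the interconnection pattern. We prove that the state and warm start are exponentially stable, from all feasible initial conditions and for every plant with this pattern, if and only if $\sigma g^p\le1$. For the usual objective ($\sigma=1$) and positive weights, agreement up to scaling is therefore necessary. With a suitable $\sigma<1$, any positive weights are admissible, however strong the coupling. For $\sigma=1$, a fixed horizon, and plants of bounded settling time, a relative disagreement of order $p^{-1/2}$ is tolerated, and this order cannot be improved in general.

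*Keywords:* Distributed control; Cooperative control; Receding horizon games; Model predictive control

## 1. Introduction

Model predictive control (MPC) of a large plant is often divided among several controllers, each maintained by the group responsible for one unit. In *cooperative* distributed MPC these controllers exchange input trajectories and minimize one objective $\sum_l\rho_lV_l$, in which $V_l$ is the cost of subsystem $l$ [1,2]. Stewart, Venkat, Rawlings, Wright and Pannocchia [1] show that this strategy is stabilizing for any number of iterations and any strength of interaction. Their argument treats the common objective as the cost of a suboptimal centralized controller [3]. In *noncooperative* MPC each controller minimizes only its own cost, and the closed loop may be unstable [4, Ch. 6].

The cooperative strategy has no coordinator, but someone must choose the weights $\rho_l$. Separate operating groups may all care about every unit and still rank the units differently. Suppose that controller $i$ uses the weights $\rho_{il}$. How closely must the controllers agree if stability is to hold without a restriction on the coupling?

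In this paper we answer this question exactly for the nominal state feedback problem with uncoupled input constraints. Let $w_i$ be the step size of controller $i$, and let $E_l$ be the set of controllers whose inputs affect subsystem $l$. For positive weights, define

$$
g=1+\frac12\min_{\alpha>0}\max_l\left[\Big(\sum_{i\in E_l}w_i\alpha_i\rho_{il}\Big)^{1/2}\Big(\sum_{i\in E_l}\frac{w_i}{\alpha_i\rho_{il}}\Big)^{1/2}-\sum_{i\in E_l}w_i\right].\tag{1.1}
$$

This index compares the arithmetic and harmonic means of the weights placed on each subsystem. We show that $g$ is the worst-case rate at which the iteration amplifies the predicted trajectory. If the stages are weighted by $\sigma^{-2k}$, the warm start contracts that trajectory by the factor $\sigma$. The resulting condition $\sigma g^p\le1$ is necessary and sufficient for stability of all plants, at every horizon. It does not require the iteration to converge. It also bounds the number of iterations from *above*: controllers that disagree must stop early.

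Other work on controllers with different objectives includes a partially cooperative scheme with tunable priorities [5] and the theory of receding horizon games. Hall et al. establish stability when the game has a potential [6], and give sufficient matrix inequalities for strongly monotone games [7]. Yildirim et al. [8] extend such certificates to controllers that misjudge one another's objectives. Benenati and Grammatico [9] construct terminal costs from coupled Riccati equations, and Tatarenko and Bemporad [10] add a stability filter. This literature allows more general costs and constraints than we do. It is based on computing an equilibrium of the game at each sample, however, and outside the potential case its conditions or designs depend on the plant. We know of no earlier necessary and sufficient condition on the weights for stability of all plants.

Several ingredients are classical. For positive weights, $g=1$ gives a weighted potential game [11], and dynamics in nearby games are studied in [12]. Exponential weighting for a prescribed degree of stability is due to Anderson and Moore [13] and is used in predictive control in [14]. The scalings $\alpha_i$ play the role of Rosen's multipliers [15] and of the diagonal scalings of robust control [16]. Our upper bound starts from the standard fact that reflection in a convex set is nonexpansive.

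Section 2 defines the controller. Section 3 proves the main theorem for positive weights, and Section 4 extends it to zero weights, which include noncooperative control. Section 5 treats the usual objective for plants of bounded settling time. We close with an example of one stable plant that is destabilized at every horizon and every number of iterations.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the $\ell^2$ norm of a sequence, and $'$ denotes transposition. Input trajectories are in boldface. Closed-loop time is $t$, prediction time is $k$, and the iterate is $q$. The letter $c$ denotes a positive constant that is independent of $t$ and of the initial condition and may change from line to line.

## 2. Distributed model predictive control

### 2.1. Definitions

#### 2.1.1. Models

There are $M$ controllers and $L$ subsystems. The *network* is a list of nonempty sets $E_1,\dots,E_L\subseteq\{1,\dots,M\}$. As in [1], the effect of input $i\in E_l$ on subsystem $l$ is modeled by

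$$
x_{li}^+=A_{li}x_{li}+B_{li}u_i .\tag{2.1}
$$

The state dimensions are arbitrary and may be zero. We write $x_l=(x_{li})_{i\in E_l}$ and $x=(x_1,\dots,x_L)$. In [1], $L=M$. Allowing $L\ne M$ lets us treat individual outputs as subsystems.

#### 2.1.2. Constraints

Fix a horizon $N\ge1$ and a number $\sigma\in(0,1]$. Take real Schur decompositions

$$
A_{li}=\begin{bmatrix}S^s_{li}&S^u_{li}\end{bmatrix}\begin{bmatrix}A^s_{li}&*\\0&A^u_{li}\end{bmatrix}\begin{bmatrix}S^s_{li}&S^u_{li}\end{bmatrix}'
$$

in which $A^u_{li}$ contains exactly the eigenvalues of modulus at least $\sigma$. A trajectory $\mathbf u_i=(u_i(0),\dots,u_i(N-1))$ is *feasible* at $x$ if

$$
\mathbf u_i\in\mathbb U_i^N,\qquad S_{li}^{u\,\prime}x_{li}(N)=0\quad\text{for all } l \text{ with } i\in E_l .\tag{2.2}
$$

Each $\mathbb U_i$ is a compact convex neighborhood of the origin. The feasible trajectories of controller $i$ form a convex set that does not depend on the other inputs. Let $\mathcal Z$ be the set of pairs $(x,\mathbf u)$ for which every $\mathbf u_i$ is feasible.

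#### 2.1.3. Objective functions

Set $u_i(k)=0$ for $k\ge N$. Given $Q_l\ge0$ and $R_i>0$, define on $\mathcal Z$

$$
V_l=\frac12\sum_{k=0}^\infty\sigma^{-2k}x_l(k)'Q_lx_l(k),\qquad V_{L+i}=\frac12\sum_{k=0}^{N-1}\sigma^{-2k}u_i(k)'R_iu_i(k).
$$

The first series converges by (2.2), and its tail is a quadratic terminal penalty obtained from a Lyapunov equation. Controller $i$ has weights $\rho_{il}\ge0$ and the objective

$$
J_i=\sum_{l:\,i\in E_l}\rho_{il}V_l+V_{L+i}.\tag{2.3}
$$

Penalties on the other inputs are omitted because they do not affect the minimizer. We set $\rho_{il}=0$ for $i\notin E_l$, and call the weights *positive* if $\rho_{il}>0$ whenever $i\in E_l$.

#### 2.1.4. Algorithm

Choose an integer $p\ge1$ and step sizes $w_i>0$ with $\sum_iw_i\le1$. Given $(x,\tilde{\mathbf u})\in\mathcal Z$, set $\boldsymbol\upsilon^0=\tilde{\mathbf u}$. At iterate $q$, controller $i$ minimizes $J_i$ over its feasible trajectories, with the others fixed at $\boldsymbol\upsilon_j^q$. Denoting the unique minimizer by $\boldsymbol\upsilon_i^*$, the controllers update simultaneously by

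$$
\boldsymbol\upsilon_i^{q+1}=\boldsymbol\upsilon_i^q+w_i(\boldsymbol\upsilon_i^*-\boldsymbol\upsilon_i^q).\tag{2.4}
$$

After $p$ iterations they set $\mathbf u=\boldsymbol\upsilon^p$, apply $u(0)$, and form the warm start $\tilde{\mathbf u}^+=(u(1),\dots,u(N-1),0)$.

All iterates are feasible by convexity. The warm start is feasible at $x^+$ because the range of $S^s_{li}$ is invariant under $A_{li}$. Shifting the sums gives

$$
V_l(x^+,\tilde{\mathbf u}^+)\le\sigma^2V_l(x,\mathbf u),\qquad l=1,\dots,L+M.\tag{2.5}
$$

### 2.2. Exponential stability

We call the network together with $(\rho,w,\sigma,N,p)$ the *design*. We call the remaining data $(A_{li},B_{li},Q_l,R_i,\mathbb U_i)$ the *plant*. As in [17], the closed-loop state is $s=(x,\tilde{\mathbf u})$.

**Definition 1** (*Universal stability*). The closed loop is exponentially stable if there exist $c>0$ and $\gamma\in(0,1)$ such that $|s(t)|\le c|s(0)|\gamma^t$ for all $s(0)\in\mathcal Z$ and $t\ge0$. A design is *universally stabilizing* if the closed loop is exponentially stable for every plant. The constants may depend on the plant.

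**Remark 1.** For $\sigma=1$, $\sum_iw_i=1$ and $\rho_{il}=\rho_l$, the algorithm is that of [1] without the constraint [1, (3.6e)], which bounds the input trajectory by a multiple of the state. We do not impose that constraint. If the initial trajectory satisfies $|\tilde{\mathbf u}(0)|\le c|x(0)|$, Definition 1 gives $|x(t)|\le c|x(0)|\gamma^t$, which is the conclusion of [1].

**Lemma 2.** *If $\sum_{t\ge0}|\mathbf u(t)-\tilde{\mathbf u}(t)|^2\le c|s(0)|^2$ for all $s(0)\in\mathcal Z$, the closed loop is exponentially stable.*

**Proof.** The warm start is the state of a nilpotent linear system driven by $\mathbf u-\tilde{\mathbf u}$. Hence $\sum_t(|\tilde{\mathbf u}(t)|^2+|\mathbf u(t)|^2)\le c|s(0)|^2$. Since $A^u_{li}$ is invertible, (2.2) gives $|S^{u\,\prime}_{li}x_{li}|\le c|\tilde{\mathbf u}|$. The component $S^{s\,\prime}_{li}x_{li}$ is the state of a stable system driven by $S^{u\,\prime}_{li}x_{li}$ and $u_i$. Therefore

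$$
\Phi(s(0)):=\sum_{t\ge0}|s(t)|^2\le c|s(0)|^2,
$$

and we may take $c>1$. As in Datko's argument [18], $\Phi(s^+)=\Phi(s)-|s|^2\le(1-1/c)\Phi(s)$. Together with $|s|^2\le\Phi(s)\le c|s|^2$, this proves the claim. □

## 3. Positive weights

In this section the weights are positive unless stated otherwise.

### 3.1. Disagreement index

**Definition 3** (*Disagreement index*). Given $\alpha_1,\dots,\alpha_M>0$, let $r_{il}=\alpha_i\rho_{il}$ and

$$
a_l=\sum_{i\in E_l}w_ir_{il},\qquad b_l=\sum_{i\in E_l}\frac{w_i}{r_{il}},\qquad\omega_l=\sum_{i\in E_l}w_i,\qquad f_l=\sqrt{a_lb_l}-\omega_l .
$$

The disagreement index is $g=1+\frac12\min_\alpha\max_lf_l$.

**Lemma 4.** *The minimum is attained and $g\ge1$. Moreover, $g=1$ if and only if there exist $\alpha_i,\beta_l>0$ such that $\alpha_i\rho_{il}=\beta_l$ whenever $i\in E_l$.*

**Proof.** Expanding the product gives

$$
a_lb_l=\omega_l^2+\sum_{i<j\text{ in }E_l}w_iw_j\frac{(r_{il}-r_{jl})^2}{r_{il}r_{jl}} .\tag{3.1}
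$$

Join two controllers if they share a subsystem. Scaling $\alpha$ on a connected component changes no $f_l$, so we may fix one $\alpha_i=1$ in each component. By (3.1), a bound on $\max_lf_l$ bounds $\alpha_i/\alpha_j$ for all joined pairs. The sublevel sets are therefore compact subsets of the positive orthant, and the minimum is attained. The other claims follow from (3.1). □

Each $f_l$ is convex in $\log\alpha$, so $g$ is the value of a convex program in $M$ variables. For the rest of this section, $\alpha$ is a minimizer.

### 3.2. Cost growth

We treat each input penalty as an additional subsystem $l=L+i$, with $E_l=\{i\}$ and $\rho_{il}=1$. These subsystems have $f_l=0$ and do not change $g$. For $l=1,\dots,L+M$, define

$$
c_l=1-\frac{\omega_l}2,\qquad h_l=g-c_l,\qquad\beta_l=\frac{a_l}{h_l},\qquad W=\sum_{l=1}^{L+M}\beta_lV_l .
$$

We have $c_l\ge\frac12$ and, by the definition of $g$,

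$$
h_l\ge\tfrac12\sqrt{a_lb_l}>0.\tag{3.2}
$$

The function $W$ is used only in the analysis. The controllers need not know it.

**Lemma 5** (*Cost growth*). *For every plant there exists $\kappa>0$ such that every iteration satisfies*

$$
W(x,\boldsymbol\upsilon^{q+1})\le g^2W(x,\boldsymbol\upsilon^q)-\kappa|\boldsymbol\upsilon^{q+1}-\boldsymbol\upsilon^q|^2 .
$$

**Proof.** Write $V_l=\frac12|z_l|^2$, in which $z_l$ is the sequence $\sigma^{-k}Q_l^{1/2}x_l(k)$ for $l\le L$ and the sequence $\sigma^{-k}R_i^{1/2}u_i(k)$ for $l=L+i$. These sequences depend linearly on $(x,\mathbf u)$. Let $z_l$ and $z_l^+$ be their values at iterates $q$ and $q+1$. For $i\in E_l$, let $d_{il}$ be the change in $z_l$ when $\boldsymbol\upsilon_i^q$ alone is replaced by $\boldsymbol\upsilon_i^*$.

The segment from $\boldsymbol\upsilon_i^*$ to $\boldsymbol\upsilon_i^q$ is feasible, so optimality gives

$$
\sum_{l:\,i\in E_l}r_{il}\langle z_l+d_{il},d_{il}\rangle\le0 .
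$$

Define $v_{il}=z_l+2d_{il}$ and $e_l=\sum_{i\in E_l}w_ir_{il}|v_{il}|^2$. Since $|v_{il}|^2-|z_l|^2=4\langle z_l+d_{il},d_{il}\rangle$, multiplying by $w_i$ and summing over $i$ gives

$$
\sum_le_l\le\sum_la_l|z_l|^2 .\tag{3.3}
$$

The update (2.4) reads

$$
z_l^+=c_lz_l+\frac12\sum_{i\in E_l}w_iv_{il}.
$$

By the Cauchy–Schwarz inequality, $|\sum_iw_iv_{il}|\le\sqrt{b_le_l}$. Using (3.2),

$$
\sqrt{a_l}\,|z_l^+|\le c_l\sqrt{a_l}\,|z_l|+h_l\sqrt{e_l}.
$$

We square, apply Cauchy–Schwarz with $c_l+h_l=g$, and divide by $h_l$ to obtain

$$
\beta_l|z_l^+|^2\le g\big(c_l\beta_l|z_l|^2+e_l\big).\tag{3.4}
$$

For $l=L+i$ we can improve (3.4). Here $z_l^+$ is a convex combination of $z_l$ and $v_{il}$, and

$$
|z_l^+|^2=c_l|z_l|^2+\tfrac12w_i|v_{il}|^2-2c_lw_i|d_{il}|^2 .
$$

Because $w_i/2\le h_l$, $e_l=\beta_lh_l|v_{il}|^2$ and $g\ge1$, we may subtract $2\beta_lc_lw_i|d_{il}|^2$ from the right side of (3.4). Also $|d_{il}|^2\ge\lambda_{\min}(R_i)|\boldsymbol\upsilon_i^{q+1}-\boldsymbol\upsilon_i^q|^2$.

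Finally we sum over $l$. By (3.3) and $a_l=h_l\beta_l$, the right sides of (3.4) sum to at most

$$
g\sum_l(c_l+h_l)\beta_l|z_l|^2=g^2\sum_l\beta_l|z_l|^2 .
$$

The subtracted terms supply $\kappa$. □

### 3.3. Worst-case plants

We next show that the factor $g$ is attained. The following definition applies to any nonnegative weights.

Let $\Gamma$ be a real matrix with columns $\Gamma_1,\dots,\Gamma_M$, and let each row $o$ be assigned to a subsystem $l(o)$. Define $P_i=\operatorname{diag}_o(\rho_{i,l(o)})$. We call $\Gamma$ a *gain matrix* if $\Gamma_{oi}=0$ for $i\notin E_{l(o)}$ and $\Gamma_i'P_i\Gamma_i>0$ for every nonzero column. Its *iteration matrix* is

$$
T=I-\sum_{i:\,\Gamma_i\ne0}w_i\frac{\Gamma_i\Gamma_i'P_i}{\Gamma_i'P_i\Gamma_i}.\tag{3.5}
$$

Thus $y\mapsto Ty$ is the update (2.4) for the static problem in which controller $i$ moves $y$ along $\Gamma_i$ to minimize $y'P_iy$.

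**Lemma 6** (*Attainment*). *There is a gain matrix, with one row for each of the $L$ subsystems, whose iteration matrix has the eigenvalue $g$.*

**Proof.** Let $m_l=\sqrt{a_l/b_l}$. For $i\in E_l$,

$$
\frac{\partial f_l}{\partial\log\alpha_i}=\frac{w_i}2\Big(\frac{r_{il}}{m_l}-\frac{m_l}{r_{il}}\Big),
$$

and the derivative is zero otherwise. At a minimizer of a maximum of smooth functions, a convex combination of the active gradients vanishes. Hence there is a probability vector $(\pi_1,\dots,\pi_L)$, supported on $\{l:f_l=2(g-1)\}$, such that

$$
\sum_{l:\,i\in E_l}\pi_l\Big(\frac{m_l}{r_{il}}-\frac{r_{il}}{m_l}\Big)=0\quad\text{for every } i.\tag{3.6}
$$

Define

$$
\zeta_l=\sqrt{\pi_l/m_l},\qquad\Gamma_{li}=\frac12\Big(\frac{m_l}{r_{il}}-1\Big)\zeta_l\quad(i\in E_l),
$$

and set the other entries of $\Gamma$ to zero. Then $4\alpha_i\Gamma_i'P_i(\zeta+\Gamma_i)$ equals the left side of (3.6), so $\Gamma_i'P_i\zeta=-\Gamma_i'P_i\Gamma_i$. Consequently $T\zeta=\zeta+\sum_iw_i\Gamma_i$. Its $l$th entry is

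$$
\zeta_l+\tfrac12(m_lb_l-\omega_l)\zeta_l=(1+\tfrac12f_l)\zeta_l=g\zeta_l .\qquad\square
$$

**Lemma 7** (*Closed-loop instability*). *Let the weights be nonnegative. Suppose the iteration matrix of a gain matrix has a real eigenvalue $\mu>0$, and let $\lambda\in(0,\sigma)$ satisfy $\lambda\mu^p>1$. Then there is a plant with $A_{li}=\lambda I$, $Q_l>0$ and scalar inputs for which the closed-loop origin is unstable. Even among solutions with $\tilde{\mathbf u}(0)=0$, the ratio $|x(t)|/|x(0)|$ is unbounded.*

The proof is in the Appendix.

### 3.4. Stability of distributed model predictive control

**Theorem 8** (*Universal stability*). *A design with positive weights is universally stabilizing if and only if*

$$
\sigma g^p\le1 .
$$

*If this condition fails, the design destabilizes an open-loop stable plant.*

**Proof.** Suppose $\sigma g^p\le1$. We apply Lemma 5 at each of the $p$ iterations and then apply (2.5). Since $g\ge1$ and $|\mathbf u-\tilde{\mathbf u}|^2\le p\sum_q|\boldsymbol\upsilon^{q+1}-\boldsymbol\upsilon^q|^2$,

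$$
W(s^+)\le(\sigma g^p)^2\,W(s)-\frac{\sigma^2\kappa}p|\mathbf u-\tilde{\mathbf u}|^2 .\tag{3.7}
$$

The function $W$ is a nonnegative quadratic form on the subspace defined by the terminal constraints, so $W(s)\le c|s|^2$ on $\mathcal Z$. Summing (3.7) over time gives the hypothesis of Lemma 2.

If $\sigma g^p>1$, choose $\lambda\in(g^{-p},\sigma)$ and apply Lemmas 6 and 7. □

**Corollary 9** (*Necessity of agreement*). *A design with $\sigma=1$ and positive weights is universally stabilizing if and only if there exist $\alpha_i,\beta_l>0$ such that $\alpha_i\rho_{il}=\beta_l$ whenever $i\in E_l$.*

This follows from Theorem 8 and Lemma 4. Consider the bipartite graph that joins $i$ to $l$ when $i\in E_l$. The equations $\alpha_i\rho_{il}=\beta_l$ can always be solved along a spanning forest, and each remaining edge imposes one condition. The controllers therefore have to agree only around cycles. In a train of units in which each input affects its own unit and the next, all positive weights are admissible.

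**Remark 2.** For any positive weights, the choice $\sigma=g^{-p}$ restores universal stability. The price is that stable modes of modulus at least $\sigma$ join the terminal constraint, which can shrink the set of feasible states. No optimality property is claimed when $g>1$.

## 4. Zero weights

We now allow a controller to ignore subsystems that it affects. For $i\ne j$, write $j\to i$ if $i,j\in E_l$ and $\rho_{il}>0$ for some $l$. We call the strongly connected components of this directed graph *teams*. For a team $C$, let $\mathcal L_C$ be the set of $l\le L$ such that $\rho_{il}>0$ for some $i\in C\cap E_l$.

- If $\rho_{jl}=0$ for some $l\in\mathcal L_C$ and $j\in C\cap E_l$, set $g_C=\infty$.
- Otherwise let $g_C$ be the index of the network $(C\cap E_l)_{l\in\mathcal L_C}$, with the given weights and step sizes. Set $g_C=1$ if $\mathcal L_C$ is empty.

Define $g=\max_Cg_C$. For positive weights the teams are the connected components used in Lemma 4, and this definition agrees with Definition 3.

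**Theorem 10** (*Nonnegative weights*). *A design with nonnegative weights is universally stabilizing if and only if $\sigma g^p\le1$.*

The proof is in the Appendix.

**Remark 3.** Noncooperative control has $L=M$, $i\in E_i$, $\rho_{ii}=1$, and all other weights zero. Every team with two or more members then has $g_C=\infty$, and every other team has $g_C=1$. Hence noncooperative control is universally stabilizing exactly when the interactions between different subsystems contain no directed cycle. If they contain one, no choice of $\sigma$, $w$, $N$ or $p$ helps.

## 5. Bounded settling time

When $\sigma=1$ and $g^p$ is close to one, the unstable plants of Section 3 are slow. We now show that a bound on the open-loop settling time gives a margin for disagreement without exponential weighting.

**Assumption 11.** We have $\sigma=1$, and there is an integer $K\ge1$ such that $V_l(A^Kx,0)\le\frac14V_l(x,0)$ for all $l\le L$ and all $x$ with $(x,0)\in\mathcal Z$. Here $A=\operatorname{diag}(A_{li})$.

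The assumption involves only $A_{li}$ and $Q_l$. It does not restrict the gains $B_{li}$ or the input penalties $R_i$.

**Theorem 12** (*Margin for disagreement*). *Let Assumption 11 hold, and let $\underline w=\min_iw_i$. Suppose there exist $\alpha_i,\beta_l>0$ such that $|\alpha_i\rho_{il}/\beta_l-1|\le\delta$ whenever $i\in E_l$. If*

$$
\delta\le\frac{1}{80(N+K)}\sqrt{\frac{\underline w}{p}},\tag{5.1}
$$

*the closed loop is exponentially stable.*

The proof is in the Appendix. The next section shows that the order $p^{-1/2}$ is sharp. We do not claim that the constant or the dependence on $N$, $K$ and $\underline w$ is sharp.

## 6. Example

Consider two controllers and two subsystems, with $E_1=E_2=\{1,2\}$ and $w_1=w_2=\frac12$. Each controller gives weight one to its own subsystem and weight $\varepsilon\in(0,1]$ to the other.

### 6.1. Admissible iterations

With $\alpha=(\theta,1)$,

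$$
4a_1b_1=2+\frac\theta\varepsilon+\frac\varepsilon\theta,\qquad4a_2b_2=2+\theta\varepsilon+\frac1{\theta\varepsilon}.
$$

The larger of these is smallest at $\theta=1$, so

$$
g=\frac{(1+\sqrt\varepsilon)^2}{4\sqrt\varepsilon}.\tag{6.1}
$$

The index equals one for cooperative control and tends to infinity in the noncooperative limit. Table 1 evaluates the condition of Theorem 8.

**Table 1.** Largest universally stabilizing number of iterations per sample.

| $\varepsilon$ | $g$ | $\sigma=1$ | $\sigma=0.99$ | $\sigma=0.9$ | $\sigma=0.7$ |
|---|---|---|---|---|---|
| 1 | 1 | no limit | no limit | no limit | no limit |
| 0.9 | 1.00069 | none | 14 | 151 | 514 |
| 0.5 | 1.03033 | none | none | 3 | 11 |
| 0.25 | 1.125 | none | none | none | 3 |
| 0.1 | 1.36963 | none | none | none | 1 |

Now take $\sigma=1$ and $\varepsilon=(1-\delta)/(1+\delta)$ with $0<\delta<1$. These weights satisfy the hypothesis of Theorem 12 with $\alpha_i=1+\delta$ and $\beta_l=1$. By (6.1),

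$$
g=\frac12+\frac1{2\sqrt{1-\delta^2}}\ge1+\frac{\delta^2}4 .
$$

If $\delta>2/\sqrt p$, then $g^p>2$. Lemmas 6 and 7 with $\lambda=\frac12$ then give an unstable closed loop whose plant satisfies Assumption 11 with $K=1$. Thus the order $p^{-1/2}$ in (5.1) cannot be improved at any fixed horizon.

### 6.2. A plant that no horizon stabilizes

The plant in Lemma 7 may depend on $N$ and $p$. For the present network, one plant suffices. Let $\tau=\varepsilon^{-1/2}$ and

$$
x_{li}^+=\lambda x_{li}+\Gamma_{li}u_i,\qquad\Gamma=\begin{bmatrix}1&\tau\\\tau&1\end{bmatrix},\qquad y_l=x_{l1}+x_{l2},\tag{6.2}
$$

with $x_l'Q_lx_l=y_l^2$, $R_i=1$ and $\mathbb U_i=[-1,1]$.

**Proposition 13.** *Let $\sigma=1$, $0<\varepsilon<1$ and $3/(2g+1)<\lambda<1$. The closed-loop origin for the stable plant (6.2) is unstable for every $N\ge1$ and every $p\ge1$. For each $N$ and $p$, this remains true if the constraint [1, (3.6e)] is imposed with sufficiently large constants.*

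The proof is in the Appendix. For instance, the proposition applies to $\varepsilon=\frac14$, $\tau=2$ and $\lambda=0.95$.

## 7. Conclusion

We have determined which objective weights allow the iteration of cooperative MPC to stabilize every linear plant on a given network, under nominal state feedback and uncoupled input constraints. The exact condition is $\sigma g^p\le1$. With the usual objective and positive weights, the controllers must agree up to scaling. If they do not, stability can be recovered by weighting the later stages more heavily and limiting the number of iterations. Without this weighting, small disagreement is tolerated on plants of bounded settling time, with a worst-case margin of order $p^{-1/2}$. Neither guarantee restricts the strength of the coupling. Output feedback and coupled constraints are not treated here.

## Appendix A. Further proofs

**Proof of Lemma 7.** For each row $o$ and each $i\in E_{l(o)}$, give subsystem $l(o)$ a scalar state with $x_{oi}^+=\lambda x_{oi}+\Gamma_{oi}u_i$. The outputs $y_o=\sum_ix_{oi}$ satisfy $y^+=\lambda y+\Gamma u$. For $\eta>0$, choose

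$$
x_l'Q_lx_l=\sum_{o:\,l(o)=l}y_o^2+\eta|x_l|^2,\qquad R_i=\eta,\qquad\mathbb U_i=[-1,1].
$$

There is no terminal constraint because $\lambda<\sigma$. Let $T\zeta=\mu\zeta$ with $\zeta\ne0$, and choose $s_0$ with $y=\zeta$ and zero warm start. A controller with $\Gamma_i=0$ keeps the zero trajectory forever, so we delete its input.

First ignore the input bounds. The closed loop is then linear, $s^+=F_\eta s$, and we write $y=Ys$. Each remaining subproblem has a positive definite Hessian even at $\eta=0$. Hence $F_\eta$ is defined and continuous there.

Consider $\eta=0$. The variables $\xi_i(k)=\sum_{j<k}\lambda^{k-1-j}u_i(j)$, $k=1,\dots,N$, are in linear bijection with $\mathbf u_i$. The predicted outputs and the objectives are

$$
\hat y(k)=\lambda^k\hat y(0)+\sum_i\Gamma_i\xi_i(k),\qquad J_i=\text{const}+\frac12\sum_{k=1}^N\theta_k\,\hat y(k)'P_i\hat y(k),
$$

in which $\theta_k>0$ and $\theta_N$ includes the tail. The subproblems separate over $k$, so one iteration replaces $\hat y(k)$ by $T\hat y(k)$ for every $k\ge1$.

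Suppose the warm start predicts $\hat y(k)=\lambda^k\hat y(0)$, with $\hat y(0)$ a multiple of $\zeta$. After $p$ iterations and a shift, the prediction has the same form with $\hat y(0)$ multiplied by $\lambda\mu^p$. By induction, $YF_0^ts_0=(\lambda\mu^p)^t\zeta$.

Choose $r\in(1,\lambda\mu^p)$ that is not the modulus of an eigenvalue of $F_0$, and define

$$
\mathcal I_\eta=\frac1{2\pi\mathrm i}\oint_{|z|=r}Y(zI-F_\eta)^{-1}s_0\,dz .
$$

At $\eta=0$ the integrand is $\zeta/(z-\lambda\mu^p)$, so $\mathcal I_0=0$. By continuity, $\mathcal I_\eta\ne\zeta$ for small $\eta>0$. If $y(t)=YF_\eta^ts_0$ were bounded, the integrand would equal $\sum_ty(t)z^{-t-1}$ on the contour, giving $\mathcal I_\eta=y(0)=\zeta$. Thus $y(t)$ is unbounded.

Fix such an $\eta$ and restore the input bounds. They are inactive near $s=0$, so the closed loop coincides with $F_\eta$ there. Starting from arbitrarily small multiples of $s_0$ proves both claims. □

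**Proof of Theorem 10.** *Sufficiency.* Order the teams so that every arc between teams points to a later team. If $l\in\mathcal L_C$, every member of $E_l$ belongs to $C$ or to an earlier team. Deleting the later teams and their states $x_{lj}$ therefore does not affect the remaining controllers. By induction, it suffices to prove stability when $C$ is the last team and the earlier teams form an exponentially stable loop. The first team is covered by the proof of Theorem 8.

A best response does not increase $J_i$, and $R_i>0$. It is therefore bounded by a constant times the norm of the states and trajectories on which $J_i$ depends. Hence all $p$ iterates of the earlier teams at time $t$ are bounded by $c\gamma^t|s(0)|$, with $\gamma<1$.

Construct $W=\frac12\|z\|^2$ as in Section 3.2 for team $C$, using the subsystems in $\mathcal L_C$ and the team's input penalties. One iteration gives $z^+=\hat z+n$. Here $\hat z$ is the result of moving only team $C$, and $n$ is the effect of the earlier teams' moves, so $\|n\|\le c\gamma^t|s(0)|$. The proof of Lemma 5 uses only that $z$ is affine in the team's trajectories. With $\Delta$ the change in those trajectories, it gives

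$$
\|\hat z\|^2\le g_C^2\|z\|^2-2\kappa|\Delta|^2 .
$$

Since $\sigma g_C^p\le1$, the norm $\|z\|$ increases by at most $c\gamma^t|s(0)|$ over a complete sample. Thus $\|z\|\le c|s(0)|$ at all times and iterates. It follows that

$$
\|z^+\|^2\le g_C^2\|z\|^2-2\kappa|\Delta|^2+c\gamma^t|s(0)|^2 .
$$

Hence (3.7) holds for the team, with an additional term $c\gamma^t|s(0)|^2$. Summing over $t$ and including the earlier teams gives the hypothesis of Lemma 2.

*Necessity.* Suppose $\sigma g_C^p>1$. If $g_C$ is finite, apply Lemma 6 to the team, add zero columns for the other controllers, and apply Lemma 7.

If $g_C=\infty$, there are a subsystem $l_0$ and $i,j\in C\cap E_{l_0}$ with $\rho_{jl_0}=0<\rho_{il_0}$. Choose a simple path $i=i_1\to\dots\to i_n=j$, and let subsystem $l_o$ give rise to the arc $i_o\to i_{o+1}$. For $\tau>0$, define $\Gamma$ by

$$
(\Gamma\xi)_0=\tau\xi_j-\xi_i,\qquad(\Gamma\xi)_o=\xi_{i_o}-\xi_{i_{o+1}}\quad(1\le o<n),
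$$

and assign row $o$ to $l_o$. For each controller $k$ on the path, $\Gamma_k'P_k\Gamma_k$ is positive. It is independent of $\tau$ because $\rho_{jl_0}=0$.

Discard the zero columns and write (3.5) as $T=I-\Gamma X$, in which $X$ has rows $w_k\Gamma_k'P_k/(\Gamma_k'P_k\Gamma_k)$. The matrix $I-X\Gamma$ has diagonal entries $1-w_k\ge0$. Its other entries are nonnegative, because each row of $\Gamma$ has two nonzero entries of opposite sign. The entries $(i_{o+1},i_o)$ are bounded below by a positive constant, and the entry $(i,j)$ is bounded below by a positive multiple of $\tau$. Its Perron root $\mu$ is therefore at least a positive multiple of $\tau^{1/n}$.

Choose $\tau$ so that $\sigma\mu^p>1$, and let $\xi$ be a Perron vector. Since $\mu>1$, we have $\Gamma\xi\ne0$. Also $T\Gamma\xi=\mu\Gamma\xi$, so Lemma 7 applies. □

**Proof of Theorem 12.** Use the sequences $z_l$ from the proof of Lemma 5, and set $\beta_{L+i}=\alpha_i$. Let $\delta_{il}=\alpha_i\rho_{il}/\beta_l-1$ for $l\le L$ and $i\in E_l$, and let $\delta_{il}=0$ otherwise. Define

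$$
\langle y,z\rangle=\sum_l\beta_l\langle y_l,z_l\rangle,\qquad\langle y,z\rangle_i=\sum_l\beta_l(1+\delta_{il})\langle y_l,z_l\rangle,
$$

with norms $\|\cdot\|$ and $\|\cdot\|_i$. The two inner products differ by at most $\delta\|y\|\|z\|$, and $\delta\le\frac14$ by (5.1). Controller $i$ minimizes $\|z\|_i^2$.

Let $G_i$ map a difference of feasible trajectories of controller $i$ to the resulting change in $z$, and set $d_i^q=G_i(\boldsymbol\upsilon_i^*-\boldsymbol\upsilon_i^q)$. For every feasible $\bar{\mathbf u}_i$, optimality gives

$$
\langle z^q+d_i^q,\;G_i(\bar{\mathbf u}_i-\boldsymbol\upsilon_i^q)-d_i^q\rangle_i\ge0 .\tag{A.1}
$$

*Step 1: one iteration.* Define $e_i^q=-\langle z^q,d_i^q\rangle_i$. Taking $\bar{\mathbf u}_i=\boldsymbol\upsilon_i^q$ in (A.1) gives $e_i^q\ge\|d_i^q\|_i^2\ge\frac34\|d_i^q\|^2$. By convexity and the inequality $2\delta\|z\|\|d\|\le8\delta^2\|z\|^2+\frac18\|d\|^2$,

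$$
\begin{aligned}
\|z^{q+1}\|^2&\le\|z^q\|^2+\sum_iw_i\big(-2e_i^q+2\delta\|z^q\|\|d_i^q\|+\|d_i^q\|^2\big)\\
&\le(1+8\delta^2)\|z^q\|^2-\frac12\sum_iw_ie_i^q .
\end{aligned}\tag{A.2}
$$

Set $H=N+K$ and $\nu=\underline w/(400H)$. Condition (5.1) is equivalent to $16\delta^2pH\le\nu$.

Consider $H$ consecutive samples. If $z=0$ initially, it remains zero. Otherwise we measure all norms in units of the initial $\|z\|$. Between samples, $z$ is replaced by its left shift $\mathcal Sz$, which does not increase the norm. By (A.2), $\|z\|^2\le e^{\nu/2}\le2$ throughout these samples.

*Step 2: one sample.* Define

$$
\mathcal E=\sum_{q<p}\sum_iw_ie_i^q,\qquad\mathcal V=\sum_{q<p}\big|\,\|z^{q+1}\|^2-\|z^q\|^2\big| .
$$

Take $\bar{\mathbf u}=(\boldsymbol\upsilon^0+\boldsymbol\upsilon^p)/2$, $\bar z=(z^0+z^p)/2$ and $\phi_i^q=G_i(\boldsymbol\upsilon_i^q-\bar{\mathbf u}_i)$. Then $\sum_i\phi_i^q=z^q-\bar z$ and $\phi_i^{q+1}=\phi_i^q+w_id_i^q$. From (A.1),

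$$
\langle z^q,\phi_i^q\rangle_i\le e_i^q-\langle d_i^q,\phi_i^q\rangle_i-\|d_i^q\|_i^2\le e_i^q+\frac{\|\phi_i^q\|_i^2-\|\phi_i^{q+1}\|_i^2}{2w_i}.\tag{A.3}
$$

Since $\phi_i^q=\frac12w_i\big(\sum_{r<q}d_i^r-\sum_{q\le r<p}d_i^r\big)$, Cauchy–Schwarz gives

$$
\sum_i\frac{\|\phi_i^q\|_i^2}{w_i}\le\frac{p\mathcal E}4,\qquad\Big(\sum_i\|\phi_i^q\|\Big)^2\le\frac{p\mathcal E}3 .
$$

Replacing $\sum_i\langle z^q,\phi_i^q\rangle_i$ by $\langle z^q,z^q-\bar z\rangle$ therefore causes an error of at most $\delta\sqrt{2p\mathcal E/3}\le\delta^2p+\mathcal E/6$. We sum (A.3) over $i$ and average over $q$. The last term telescopes, and we obtain

$$
\frac1p\sum_{q<p}\langle z^q,z^q-\bar z\rangle\le\frac{\mathcal E}{p\underline w}+\frac{\mathcal E}8+\frac{\mathcal E}6+\delta^2p\le\frac{3\mathcal E}{2\underline w}+\delta^2p .
$$

On the other hand, the parallelogram identity and $\|z^0\|^2+\|z^p\|^2-2\|z^q\|^2\le\mathcal V$ give

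$$
\langle z^q,z^q-\bar z\rangle\ge\tfrac12\big(\|z^q\|^2-\|\bar z\|^2\big)\ge\tfrac18\|z^p-z^0\|^2-\tfrac14\mathcal V .
$$

Combining the two estimates,

$$
\|z^p-z^0\|^2\le2\mathcal V+12\mathcal E/\underline w+8\delta^2p .\tag{A.4}
$$

*Step 3: $H$ samples.* Let $z_{\rm end}$ be the value after the last shift, and suppose $\|z_{\rm end}\|^2>1-\nu$. By (A.2), the increases of $\|z\|^2$ sum to at most $16\delta^2pH\le\nu$. Its total variation is therefore at most $3\nu$, so $\sum_t\mathcal V_t\le3\nu$. Also (A.2) gives $\|z_{\rm end}\|^2\le1+\nu-\frac12\sum_t\mathcal E_t$, so $\sum_t\mathcal E_t\le4\nu$. Summing (A.4),

$$
\sum_t\|z_t^p-z_t^0\|^2\le\frac{55\nu}{\underline w},\qquad\text{hence}\qquad\sum_t\|z_t^p-z_t^0\|\le\sqrt{\frac{55}{400}}<0.38 .
$$

After $N$ shifts, the initial sequence $z_{\rm start}$ is a zero-input response with no unstable component. Assumption 11 gives $\|\mathcal S^Hz_{\rm start}\|\le\frac12$. Thus

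$$
\|z_{\rm end}\|\le\|\mathcal S^Hz_{\rm start}\|+\sum_t\|z_t^p-z_t^0\|<0.88,
$$

which contradicts $\|z_{\rm end}\|^2>1-\nu$.

Therefore $\|z\|^2$ contracts by the factor $1-\nu$ every $H$ samples and at most doubles in between. Because $R_i>0$, both $\mathbf u(t)$ and $\tilde{\mathbf u}(t)$ are bounded by $c\gamma^t|s(0)|$ with $\gamma<1$. Lemma 2 completes the proof. □

**Proof of Proposition 13.** As in Lemma 7, it suffices to find an unbounded solution without the input bounds. Start with a zero warm start, $x_{22}=-x_{11}$, $x_{12}=-x_{21}$ and $y_1=1$. By symmetry these state relations persist, and $u_2=-u_1$ and $y_2=-y_1$ at all times and iterates.

Let $\hat y(k)$ be the prediction of $y_1$. Define

$$
\mathbf y=(\hat y(1),\dots,\hat y(N))',\qquad\mathbf m=(\lambda,\dots,\lambda^N)',\qquad\Theta=\operatorname{diag}\big(1,\dots,1,(1-\lambda^2)^{-1}\big).
$$

Write $\mathbf u_1=D\xi$, in which $D$ has ones on the diagonal and $-\lambda$ on the subdiagonal. Then $\mathbf y=\hat y(0)\mathbf m-(\tau-1)\xi$.

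With $\mathbf u_2$ held fixed, the gradient of $J_1$ with respect to $\xi$ is $(1-1/\tau)\Theta\mathbf y+D'D\xi$, and its Hessian is $\Omega=2\Theta+D'D$. We have $(\tau-1)^2/\tau=4(g-1)$ and $D'D\mathbf m=\lambda\mathbf e_1$, in which $\mathbf e_1$ is the first unit vector. The update (2.4) becomes

$$
\mathbf y^+=\mathbf y+2(g-1)\Omega^{-1}\Theta\mathbf y+\tfrac12\Omega^{-1}D'D\big(\hat y(0)\mathbf m-\mathbf y\big),\tag{A.5}
$$

or equivalently

$$
\mathbf y^+=\tfrac12\mathbf y+(2g-1)\Omega^{-1}\Theta\mathbf y+\tfrac12\lambda\hat y(0)\Omega^{-1}\mathbf e_1 .\tag{A.6}
$$

The matrix $\Omega$ is positive definite and irreducible, with nonpositive off-diagonal entries. Hence every entry of $\Omega^{-1}$ is positive, and (A.6) is entrywise monotone in $(\hat y(0),\mathbf y)$. From $\Omega\mathbf m=2\Theta\mathbf m+\lambda\mathbf e_1\le3\Theta\mathbf m$ we obtain $\Omega^{-1}\Theta\mathbf m\ge\mathbf m/3$. By (A.5), the image of $(1,\mathbf m)$ is at least $\mu\mathbf m$, with $\mu=(2g+1)/3>1$.

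Suppose the warm start satisfies $\hat y(k)\ge\chi\lambda^k$ for $0\le k\le N$, with $\chi>0$. By monotonicity, $\hat y(k)\ge\mu\chi\lambda^k$ for $k\ge1$ after any positive number of iterations. After the shift, the original bound holds with $\chi$ replaced by $\lambda\mu\chi$. It holds initially with $\chi=1$, so $y_1(t)\ge(\lambda\mu)^t\to\infty$.

It remains to consider the constraint [1, (3.6e)], which requires $|\boldsymbol\upsilon_i|\le d_i(|x_{1i}|+|x_{2i}|)$ near the origin. All coefficients in (A.6) are positive. The next value of $y_1$ is therefore at least a fixed positive multiple of the largest entry of the current warm-start prediction. Every entry of the next prediction is at most a fixed multiple of that same entry. Thus $|\mathbf y|\le c\,y_1(t)$ at the start of every sample. All iterates and best responses are linear in $(\hat y(0),\mathbf y)$, so they too are bounded by $c\,y_1(t)$. By symmetry, $y_1\le|x_{1i}|+|x_{2i}|$ for $i=1,2$. The constraint is therefore inactive along this solution, and along its multiples, when $d_i$ is sufficiently large. □
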